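# Bounding QAOA Amplitudes using the Distance from the Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Approximate Optimization Algorithm (QAOA) finds an optimal solution quickly only if it gives optimal solutions enough amplitude. Barkoutsos, Nannicini, Robert, Tavernelli and Woerner bounded every QAOA amplitude in terms of the number of repeated objective values and the number of repeated intermediate amplitudes. Their proof is an entrywise induction. We prove the same result by showing, with one triangle inequality, that each layer adds little to the distance from the initial state. The resulting bound is stronger: it is linear rather than exponential in the depth, and it does not involve the intermediate amplitudes. For a single marked string and fixed depth it is asymptotically attained.

## 1 Introduction

QAOA [1] is a variational heuristic for combinatorial optimization. It starts from the uniform superposition and tries to move probability toward good solutions. In their study of Conditional Value-at-Risk (CVaR) objectives, Barkoutsos et al. [2] observed that shallow QAOA circuits often produce "flat" states, in which no amplitude is large. Their main analytical result [2, Prop. 7.1] explains this when most strings share one objective value. Its proof writes each amplitude as a sum of products of single-qubit matrix entries, splits the sum into three parts, and estimates each part. This gives a recursion for the largest amplitude, which requires keeping track of how many amplitudes coincide. We know of no other proof of the proposition.

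Several later results are related. The closest is due to Benchasattabuse et al. [3], who use the overlap with the initial state, within a framework of annealing-time bounds, to show that QAOA needs $\Omega(\sqrt{N/m})$ layers to find one of $m$ marked strings among $N$. Amplification bounds for the Grover mixer are given in [4, 5]. A short argument in [6] bounds the amplitudes for the standard mixer, but that bound ignores the objective and can be trivial after one layer.

Here we prove the full proposition by following the Euclidean distance from the initial state instead of the largest amplitude. The mixer preserves this distance, so its matrix entries never appear, and there is no need to count equal amplitudes. The technique is the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [7]. Herman et al. [8] recently used similar layer-by-layer comparisons, with the same phase convention for the mixer, to analyze QAOA on a family of oracle problems. Our contribution is to observe that this argument replaces the whole induction of [2] and strengthens its conclusion. None of our proofs relies on a cited result.

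Section 2 fixes the notation and states the proposition, and Section 3 gives its complete proof. Section 4 compares the old and new bounds, and Section 5 concludes. The appendices contain supplements that the main proof does not use.

## 2 Quantum Approximate Optimization Algorithm

Let $H$ be a real diagonal Hamiltonian on $n$ qubits, let $N=2^n$, and let $B=\sum_{k=1}^n\sigma_X^k$. Define

$$
U_C(\gamma)=e^{-i\gamma H},\qquad U_B(\beta)=e^{-i\beta B},\qquad |s\rangle=\frac1{\sqrt N}\sum_{z\in\{0,1\}^n}|z\rangle .
$$

Flipping a bit leaves $|s\rangle$ unchanged, so $B|s\rangle=n|s\rangle$. For arbitrary real angles $\beta_t,\gamma_t$, the QAOA states are

$$
|\psi_0\rangle=|s\rangle,\qquad |\psi_t\rangle=U_B(\beta_t)U_C(\gamma_t)|\psi_{t-1}\rangle ,
$$

with amplitudes $\alpha_{t,z}=\langle z|\psi_t\rangle$. As in [2], repeated objective values and repeated amplitudes are measured by

$$
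\delta=\max_{\ell}\frac{|\{z:H_{z,z}=\ell\}|}{N},\qquad
\Delta_p=\min_{0\le t\le p}\ \max_{u\in\mathbb C}\frac{|\{z:\alpha_{t,z}=u\}|}{N}.
$$

**Proposition 2.1** (Barkoutsos et al. [2, Prop. 7.1]). *For every $H$, all angles, every depth $p\ge1$ and every $z\in\{0,1\}^n$,*

$$
|\alpha_{p,z}|\le\big(2^{n+1}(2-\Delta_{p-1}-\delta)+1\big)^p\frac1{\sqrt{2^n}}. \tag{1}
$$

*Moreover, $\Delta_0=1$, and $\Delta_p$ can decay exponentially in $p$.*

At depth $0$ every amplitude equals $2^{-n/2}$. This gives $\Delta_0=1$, and also the depth-zero version of (1).

## 3 Analysis of the QAOA state

Fix a most frequent objective value $\ell$, and call a string $z$ *exceptional* if $H_{z,z}\ne\ell$. The number of exceptional strings is $m=N(1-\delta)$.

**Proposition 3.1.** *For every $H$, all angles, every $p\ge0$ and every $z$,*

$$
|\alpha_{p,z}|\le\frac{1+2p\sqrt m}{\sqrt N}. \tag{2}
$$

*Proof.* Replace $H$ by $H-\ell I$ and $B$ by $B-nI$. This changes each $|\psi_t\rangle$ only by a global phase. Now $U_B(\beta)$ fixes $|s\rangle$, while $U_C(\gamma)$ changes only the $m$ exceptional coordinates of $|s\rangle$, each by at most $2/\sqrt N$.

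Apply the inverse of layer $t$ to both $|\psi_t\rangle$ and $|s\rangle$. Since unitaries preserve Euclidean distance,

$$
\big\||\psi_t\rangle-|s\rangle\big\|
=\big\||\psi_{t-1}\rangle-U_C(-\gamma_t)|s\rangle\big\|
\le\big\||\psi_{t-1}\rangle-|s\rangle\big\|+2\sqrt{m/N}.
$$

Starting from $|\psi_0\rangle=|s\rangle$, we obtain

$$
\big\||\psi_p\rangle-|s\rangle\big\|\le2p\sqrt{m/N}. \tag{3}
$$

In particular, every coordinate of $|\psi_p\rangle$ is within $2p\sqrt{m/N}$ of $1/\sqrt N$. $\square$

*Proof of Proposition 2.1.* Since $m$ is a nonnegative integer, $\sqrt m\le m$, and hence

$$
1+2p\sqrt m\le1+2pm\le(1+2m)^p .
$$

Since $\Delta_{p-1}\le1$, we have $2m=2^{n+1}(1-\delta)\le2^{n+1}(2-\Delta_{p-1}-\delta)$. Thus (2) implies (1).

For exponential decay, let $H_{z,z}=\sum_{k=1}^n2^{k-1}z_k$ be the integer with binary digits $z$. Take $\beta_t=0$, and choose the cost angles so that $\gamma_1+\dots+\gamma_t=2\pi/2^t$ for each $t\ge1$. Then

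$$
\alpha_{t,z}=N^{-1/2}\exp\!\big(-2\pi i\,H_{z,z}/2^t\big).
$$

For $t\le n$ this takes $2^t$ distinct values, each equally often. Therefore $\Delta_p=2^{-p}$ for all $p\le n$. $\square$

The decay in this example continues until $\Delta_p$ reaches its smallest possible value, $2^{-n}$. In connection with the last clause of the proposition, [2] derives a lower bound on $\Delta_p$. We recover that bound in Appendix A.

## 4 On the strength of the bound

Suppose that $1-\delta\le2^{-cn}$ for a constant $c>0$. By (2),

$$
|\alpha_{p,z}|\le2^{-n/2}+2p\,2^{-cn/2},
$$

so all amplitudes remain exponentially small at any polynomial depth. To obtain flatness from (1), one needs $c>1/2$ already at depth one, and information about $\Delta_{p-1}$ at larger depths.

Projecting (3) onto the exceptional strings shows that their total probability is at most $(2p+1)^2m/N$. This recovers the order of the depth bound in [3], and allows the exceptional strings to have arbitrary real objective values.

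The difference between (1) and (2) is clearest for a single marked string, $H=|w\rangle\langle w|$. If $y$ and $z$ are at Hamming distance $d$, then

$$
\langle z|e^{-i\beta B}|y\rangle=(\cos\beta)^{n-d}(-i\sin\beta)^d . \tag{4}
$$

Take $\gamma_1=\pi$ and $0<\beta_1<\pi/4$. A string $z$ at distance $d$ from $w$ then has

$$
\sqrt N\,\alpha_{1,z}=e^{-in\beta_1}-2(\cos\beta_1)^{n-d}(-i\sin\beta_1)^d .
$$

Different distances give different amplitudes, so $\Delta_1=\binom n{\lfloor n/2\rfloor}/N\le1/2$. The right-hand side of (1) therefore exceeds $1$ for every $p\ge2$. In contrast, (2) gives $(2p+1)/\sqrt N$, and the factor $2p+1$ is optimal as $n\to\infty$.

**Proposition 4.1.** *Let $H=|w\rangle\langle w|$, and let $\gamma_t=\pi$ and $\beta_t=\pi/n$ for all $t$. Then*

$$
\sqrt N\,|\alpha_{p,w}|\ge2p+1-\frac{\pi p(p+1)}{\sqrt n}.
$$

These angles come from the search algorithm of Jiang, Rieffel and Wang [9], and a small-angle analysis of them appears in [10]. Appendix B proves the estimate directly.

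## 5 Conclusions

The flatness bound of [2] follows from two facts: the mixer fixes the initial state up to a phase, and a mostly constant objective barely moves that state. Measuring progress in the Euclidean norm makes the contributions of the layers add rather than multiply. This removes the entrywise calculation and the dependence on $\Delta_p$, and gives the correct growth with the depth.

## A Lower bound on $\Delta_p$

The proof in [2, App. D] ends with the estimate

$$
\Delta_p\ge(n^{-3})^{\,m+N(p-1)/p},\qquad p\ge1. \tag{5}
$$

We prove it for $n\ge2$. This restriction is necessary: for $n=1$ the right-hand side is $1$, whereas the example in Section 3 has $\Delta_1=1/2$.

If $p\ge2$, the exponent is at least $N/2\ge n$. The right-hand side of (5) is then at most $2^{-n}\le\Delta_p$.

If $p=1$, use the shifted operators of Section 3, which do not change $\Delta_1$. They give

$$
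|\psi_1\rangle=|s\rangle+\frac1{\sqrt N}\sum_{y\text{ exceptional}}\big(e^{-i\gamma_1H_{y,y}}-1\big)\,U_B(\beta_1)|y\rangle .
$$

By (4), $\alpha_{1,z}$ depends only on the distances from $z$ to the $m$ exceptional strings. It thus takes at most $(n+1)^m$ values, so $\Delta_1\ge(n+1)^{-m}\ge n^{-3m}$. $\square$

## B Proof of Proposition 4.1

We use the unshifted operators $U_C(\pi)=I-2|w\rangle\langle w|$ and $V=e^{-i\pi B/n}$. We have $V|s\rangle=-|s\rangle$, and by (4),

$$
\big\|V|w\rangle-|w\rangle\big\|^2=2\Big(1-\cos^n\frac\pi n\Big)\le2n\Big(1-\cos\frac\pi n\Big)\le\frac{\pi^2}n .
$$

Define $|\phi_t\rangle=(-1)^t\big(|s\rangle+2tN^{-1/2}|w\rangle\big)$, so that $|\phi_0\rangle=|\psi_0\rangle$. Then

$$
VU_C(\pi)|\phi_{t-1}\rangle=(-1)^t\big(|s\rangle+2tN^{-1/2}V|w\rangle\big),
$$

which is within $2\pi t/\sqrt{nN}$ of $|\phi_t\rangle$. By unitarity and the triangle inequality,

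$$
\big\||\psi_p\rangle-|\phi_p\rangle\big\|\le\sum_{t=1}^p\frac{2\pi t}{\sqrt{nN}}=\frac{\pi p(p+1)}{\sqrt{nN}} .
$$

The claim follows because $|\langle w|\phi_p\rangle|=(2p+1)/\sqrt N$. $\square$

## C Local minima of CVaR

The only other numbered result of [2], Prop. 5.1, states that a local minimum of the expected objective need not be a local minimum of its CVaR, and conversely. The two directions are argued separately there. Changing one entry of the Hamiltonian in their example gives both at once.

Keep their two-qubit state $\frac1{\sqrt2}\big(\cos\frac\theta2,\sin\frac\theta2,-\sin\frac\theta2,\cos\frac\theta2\big)$, and take $H=\operatorname{diag}(0,1,1,3)$. With $q=\sin^2\frac\theta2$, the values $0,1,3$ occur with probabilities $\frac{1-q}2,\ q,\ \frac{1-q}2$. The mean is $(3-q)/2$. The average over the lower half of the distribution, $\mathrm{CVaR}_{1/2}$, is $q$. The local minima of the first are the odd multiples of $\pi$, and those of the second are the even multiples. $\square$
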